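\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\np}{\textup{NP}}
\newcommand{\conp}{\textup{coNP}}
\newcommand{\Sig}[1]{\ensuremath{\Sigma^p_{#1}}}
\newcommand{\Pii}[1]{\ensuremath{\Pi^p_{#1}}}
\newcommand{\Th}{\ensuremath{\Theta^p_2}}

\title{The complexity of belief merging by examples\\
with arbitrarily many sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A formula is obtainable from some knowledge bases if it is the result of
merging them for some choice of their reliability. Liberatore characterized
obtainability for two weighted bases, and for prioritized bases whose maximally
consistent subsets have at most two elements. This article removes both
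restrictions. For the weighted sum of distances from $m$ bases, unobtainability
is always witnessed by at most $m+1$ interpretations. The problem therefore
remains \conp-complete for the drastic distance and \Pii{2}-complete for the
Hamming distance when $m$ is part of the input. For priority base merging, whose
complexity was left open between \conp\ and \Sig{3}, the problem is
\Sig{3}-complete. It is \Sig{2}-complete for Horn or Krom bases, and
\Th-complete when the size of the maximally consistent subsets is bounded by a
constant $k\geq 3$.
\end{abstract}

\section{Introduction}

Operators for merging conflicting knowledge bases are usually told how much each
source is to be trusted. Distance-based operators receive this information as
weights~\cite{klm04,kp11}, syntax-based operators as a priority
ordering~\cite{brewka89,nebel98,ddl06}. Since such data are often unavailable,
Liberatore~\cite{lib14} proposed to recover them from a case whose correct
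outcome is known.

\begin{example}
Three inspectors report on two bridges. The first says that both are open,
$x\wedge y$; the second says $\neg x$ and the third $\neg y$. A survey then
establishes $x\wedge\neg y$. The weighted sum of Hamming distances gives this
outcome exactly when $w_2<w_1<w_3$, so the survey ranks all three inspectors. No
priority ordering gives it, since the only maximally consistent sets of reports
are $\{x\wedge y\}$ and $\{\neg x,\neg y\}$.
\end{example}

A formula $R$ is \emph{obtainable} from $K_1,\ldots,K_m$ if some weights, or
some priorities, make it the result of merging. Each of the two
characterizations of obtainability in~\cite{lib14} has a restriction.

\begin{itemize}
\item For weighted sums, the bases are two. The characterization is a list of
six conditions, obtained from the ratio of the two weights. It places the problem
in \Pii{i+1} when distances can be checked in \Sig{i} or \Pii{i}.

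\item For priorities, the maximally consistent subsets (\emph{maxsets}) have at
most two elements. They then form a graph, the obstacles to obtainability are
certain alternating cycles, and the problem is \conp-complete. The unrestricted
problem is shown to be in \Sig{3} and its complexity is left open, with the
suggestion that an extension of the cycle condition to hypergraphs might bring
it down to \conp.
\end{itemize}

The present article lifts both restrictions, with opposite effects on complexity.

For weighted sums, a single necessary and sufficient condition is given for
every $m$. It involves at most $m+1$ interpretations at a time, and this number
is optimal for every $m\geq5$. The \Pii{i+1} bound then holds for arbitrarily
many bases. So does the tractable case of~\cite{lib14}: Hamming distance,
conjunctions of literals as bases, and a Horn or Krom formula $R$.

For priorities, obtainability is \Sig{3}-complete, even if every base is a
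clause of at most three literals. This is the main result of the article.
Maxsets of three elements already put the problem outside \conp, unless
$\np=\conp$, and they rule out any characterization by forbidden configurations
of maxsets. On the positive side, every nonempty disjunction of maxsets is
obtainable if the maxsets are $\alpha$-acyclic; this was known under the
stronger assumption of Berge-acyclicity. The complexity results are the
following, where $m$ is part of the input in the last column.

\begin{center}
\small
\begin{tabular}{lll}
\hline
Case & From~\cite{lib14} & This article\\
\hline
weights, drastic distance & \conp-complete for $m=2$ & \conp-complete\\
weights, Hamming distance & \Pii{2}-complete for $m=2$ & \Pii{2}-complete\\
priorities & \conp-hard, in \Sig{3} & \Sig{3}-complete\\
priorities, Horn or Krom bases & in \Sig{3} & \Sig{2}-complete\\
priorities, maxsets of size $\leq k$, fixed $k\geq3$
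 & \conp-hard, in \Sig{3} & \Th-complete\\
\hline
\end{tabular}
\end{center}

Later work by Liberatore deals with merging when no example is
available~\cite{lib16,lib21}. The result closest to the condition on weights is
in~\cite{lib21}: whether one given model is selected by some weights can be
checked by comparing it with $m$ other models at a time. Here the same weights
have to select all models of $R$ and reject all the others. The tools used for
this are classical. The form of the condition comes from the trades of weighted
voting~\cite{tz92}, and short certificates of linear infeasibility have been used
for recognizing threshold functions~\cite{hm96} and in inverse
optimization~\cite{br21}.

Priorities have been inferred from outcomes in other settings. Mindolin and
Chomicki~\cite{mc10} proved that fitting a prioritized skyline query to listed
positive and negative examples is \np-complete; the attributes are there
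partially ordered rather than divided into levels. Zaninotto et
al.~\cite{zyov26} found an inverse problem for preferences in argumentation to
be polynomial in most cases. The alternatives are given explicitly in these
works, while the maxsets of a set of formulae may be exponentially many.

After the notation is fixed in Section~\ref{prelim}, weights are treated in
Section~\ref{weights} and priorities in Section~\ref{priorities}.
Section~\ref{conclusions} compares the results.

\section{Preliminaries}
\label{prelim}

The bases $K_1,\ldots,K_m$ and the expected result $R$ are consistent
propositional formulae. Their number is part of the input, and interpretations
are over the variables occurring in them. The obtainability problem for a
merging semantics asks whether some value of its reliability parameters makes
the result of merging equivalent to $R$. A formula in conjunctive normal form is
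Horn if each clause has at most one positive literal, and Krom if each clause
has at most two literals.

The classes \Sig{i} and \Pii{i} are those of the polynomial hierarchy, with
$\Sig{0}=\Pii{0}=\mathrm{P}$. Validity of $\exists X\forall Y\exists Z.F$ is
\Sig{3}-complete, and validity of $\exists X\forall Y.F$ with $F$ in disjunctive
normal form is \Sig{2}-complete~\cite{wrathall76}. The class \Th\ contains the
problems solvable in polynomial time with one round of parallel queries to an
\np\ oracle. Any constant number of rounds gives the same class~\cite{bh91}.

\section{Weighted sum}
\label{weights}

The distance $d(I,K)$ of an interpretation $I$ from a base $K$ is the least
$d(I,J)$ over the models $J$ of $K$. Distances are assumed to be nonnegative
integers with polynomially many bits. The two standard choices are the drastic
distance, which is $1$ for any two different interpretations, and the Hamming
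distance, which counts the variables on which they differ. Let
\[
D(I)=(d(I,K_1),\ldots,d(I,K_m)).
\]
Given a vector $w$ of $m$ positive integers, the models of the result of merging
are the interpretations that minimize $w\cdot D(I)$.

If $A$ is a multiset of interpretations, $D(A)$ denotes the sum of their vectors,
counted with multiplicity. The obstacle to obtainability is a group of models of
$R$ that can be exchanged for another group without increasing the total
distance from any base.

\begin{definition}
A \emph{trade} is a pair $(A,B)$ of nonempty multisets of interpretations, of the
same cardinality, such that:
\begin{enumerate}
\item all elements of $A$ satisfy $R$;
\item $D(B)\leq D(A)$ in every component;
\item $D(B)\neq D(A)$, or some element of $B$ falsifies $R$.
\end{enumerate}
Its \emph{support} is the set of interpretations occurring in $A$ or in $B$.
\end{definition}

A set $\mathcal I$ of interpretations is called \emph{solvable} if there are a
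vector $w$ of positive reals and a real $c$ such that, for all $I\in\mathcal I$,
\begin{equation}
\label{system}
w\cdot D(I)=c\ \text{ if } I\models R,
\qquad
w\cdot D(I)>c\ \text{ if } I\not\models R.
\end{equation}

\begin{lemma}
\label{alternative}
A set of interpretations is solvable if and only if it does not contain the
support of a trade.
\end{lemma}

\begin{proof}
Let $(w,c)$ satisfy (\ref{system}) on the support of a trade $(A,B)$. The first
two conditions on trades give
\[
|B|\,c\ \leq\ w\cdot D(B)\ \leq\ w\cdot D(A)\ =\ |A|\,c.
\]
The third makes one of the inequalities strict, which contradicts $|A|=|B|$.

The converse uses Motzkin's transposition theorem~\cite{schrijver86}: if $G$ and
$G'$ are rational matrices and the system $Gz>0$, $G'z=0$ has no solution, then
$yG+y'G'=0$ for some integer vectors $y,y'$ with $y\geq0$ and $y\neq0$. Apply it
to $z=(w,c)$, with the constraints $w>0$ and (\ref{system}) for an unsolvable set
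$\mathcal I$. It gives an integer vector $s\geq0$ and integers $\mu_I$ such that
\[
s+\sum_{I\in\mathcal I}\mu_I D(I)=0,
\qquad
\sum_{I\in\mathcal I}\mu_I=0.
\]
Moreover, $\mu_I\geq0$ whenever $I\not\models R$, and either $s\neq0$ or
$\mu_I>0$ for some $I\not\models R$. In particular, not all $\mu_I$ are zero.
Place $\mu_I$ copies of $I$ in $B$ if $\mu_I>0$, and $-\mu_I$ copies in $A$ if
$\mu_I<0$. Then $|A|=|B|>0$ and $D(B)+s=D(A)$, and $(A,B)$ is a trade.
\end{proof}

\begin{theorem}
\label{trade}
Formula $R$ is obtainable from $K_1,\ldots,K_m$ by a weighted sum of distances if
and only if no trade has a support of $m+1$ or fewer interpretations.
\end{theorem}

\begin{proof}
First, $R$ is obtainable if and only if the set of all interpretations is
solvable. Weights that produce $R$ satisfy (\ref{system}), with $c$ the least
weighted distance. Conversely, the real solutions form a relatively open subset
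of a rational linear subspace. If there is one, there is a rational one, and an
integer one by scaling. Since $R$ is consistent, $c$ is then the least weighted
distance, and it is attained exactly by the models of $R$.

For each $I$, let $C_I$ be the set of the pairs $(w,c)$ that satisfy $w>0$,
$w_1+\cdots+w_m=1$ and the constraint (\ref{system}) of $I$. By scaling,
$\mathcal I$ is solvable if and only if the sets $C_I$ with $I\in\mathcal I$ have
a common point. These are finitely many convex sets in an affine space of
dimension $m$. By Helly's theorem~\cite{matousek02}, they all have a common point
if every $m+1$ or fewer of them do. Hence $R$ is obtainable if and only if all
sets of at most $m+1$ interpretations are solvable. Lemma~\ref{alternative}
concludes the proof.
\end{proof}

For $m=2$ the theorem involves three interpretations, as do the conditions
in~\cite{lib14}. The next lemma shows that the number $m+1$ cannot be lowered in
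general.

\begin{lemma}
For every $m\geq5$ there are $K_1,\ldots,K_m$ and $R$ such that, with the drastic
distance, $R$ is unobtainable but every set of at most $m$ interpretations is
solvable.
\end{lemma}

\begin{proof}
Join two triangles by a path of $m-5$ edges; for $m=5$ they share a node. This
graph has $m$ nodes and $m+1$ edges. Use the nodes as variables, and for each
edge $e$ let $I_e$ make exactly the two ends of $e$ true. The base of a node $v$
has as models the $I_e$ with $v\in e$. The models of $R$ are all the $I_e$ except
$I_f$, where $f$ is an edge of the first triangle. If $\sigma$ is the sum of all
weights, $I_{\{a,b\}}$ has weighted distance $\sigma-w_a-w_b$, and every
interpretation not of this form has weighted distance $\sigma$.

The edges other than $f$ connect all nodes and include a triangle. If they all
have the same weighted distance, the weights are equal on that triangle, and
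then everywhere. Thus $I_f$ has the same distance too, and $R$ is unobtainable.

A set of at most $m$ interpretations misses some $I_e$. After $e$ is deleted,
each component of the graph is a triangle with trees attached. In such a graph
the sums $u_a+u_b$ over the edges can be given arbitrary values: solve for the
three numbers $u_v$ on each triangle, then proceed along the trees. Choose sum
$-1$ on $f$, if it is still present, and $0$ on the other edges. For a large
enough $C>0$, the values $w_v=u_v+C$ and $c=\sigma-2C$ satisfy (\ref{system}) on
all interpretations other than $I_e$.
\end{proof}

\subsection{Complexity}

Guessing the weights and checking them would only give membership in \Sig{i+2}.
Theorem~\ref{trade} removes the quantifier over the weights.

\begin{theorem}
\label{membership}
If checking $d(I,K)\leq x$ is in \Sig{i} or in \Pii{i}, then obtainability by a
weighted sum of distances from arbitrarily many bases is in \Pii{i+1}. When $R$
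is obtainable, weights producing it can be computed in polynomial time with a
\Sig{i+1} oracle.
\end{theorem}

\begin{proof}
To verify unobtainability, guess at most $m+1$ interpretations, compute their
vectors by binary search with a \Sig{i} oracle, and check that they form an
unsolvable set. By scaling, solvability is the feasibility of the linear program
\begin{equation}
\label{program}
w_j\geq1\ \ (1\leq j\leq m),\qquad
w\cdot D(I)=c\ \ (I\models R),\qquad
w\cdot D(I)\geq c+1\ \ (I\not\models R),
\end{equation}
where $I$ ranges over the guessed set. This is decided in polynomial time, so
unobtainability is in \Sig{i+1}.

For the second claim, let $I$ range over all interpretations in (\ref{program}).
Each constraint has polynomial size. The ellipsoid method finds a rational point
of such a polyhedron, or reports that it is empty, in polynomial time when given
a procedure that returns a constraint violated by a rational point, if
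any~\cite[Section~6.4]{gls88}. Whether some interpretation extending a partial
one has a violated constraint is a \Sig{i+1} question. The oracle therefore
provides this procedure, by fixing one variable at a time. Clearing denominators
gives integer weights.
\end{proof}

Checking $d(I,K)\leq x$ is polynomial for the drastic distance and in \np\ for
the Hamming distance. Obtainability is respectively \conp-hard and \Pii{2}-hard
already for two bases~\cite[Theorems~2 and~3]{lib14}.

\begin{corollary}
\label{complete}
Obtainability by a weighted sum from arbitrarily many bases is \conp-complete for
the drastic distance and \Pii{2}-complete for the Hamming distance.
\end{corollary}

\subsection{Tractable case}

The polynomial case found in~\cite{lib14} for two bases extends as well.

\begin{theorem}
Obtainability of a Horn or Krom formula from arbitrarily many conjunctions of
literals by a weighted sum of Hamming distances is in $\mathrm P$.
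\end{theorem}

\begin{proof}
Here $d(I,K_j)$ is the number of literals of $K_j$ that are false in $I$, so the
weighted distance is minimized separately on each variable. Let $\delta_x(w)$ be
the total weight of the bases containing the literal $x$ minus that of the bases
containing $\neg x$. The result of merging is the conjunction of the literals $x$
with $\delta_x(w)>0$ and $\neg x$ with $\delta_x(w)<0$.

The literals entailed by a Horn or Krom formula $R$ can be found in polynomial
time, and so can whether their conjunction entails $R$. If it does not, $R$ is
unobtainable. Otherwise, require $w_j\geq1$ for all $j$, and require
$\delta_x(w)\geq1$, $\delta_x(w)\leq-1$ or $\delta_x(w)=0$ according to whether
$R$ entails $x$, $\neg x$ or neither. This linear program is feasible if and only
if $R$ is obtainable.
\end{proof}

\section{Priority base merging}
\label{priorities}

A priority ordering divides the bases into classes $1,2,\ldots$, the first being
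the most reliable. It is described by the \emph{rank} $r(K)$ of each base, the
number of its class. Only the relative order of the ranks matters, so empty
classes are harmless and the least rank can be assumed to be $1$. For two sets of
bases, $M<N$ holds if, in the first class on which they differ, the part of $M$
strictly contains that of $N$. This is a strict partial order, and $N\subsetneq
M$ implies $M<N$. The result of merging is the disjunction of the maxsets that
are minimal for it, each read as a conjunction~\cite{brewka89,nebel98,ddl06}.

Let $r(A)$ be the least rank in a set $A$, with $r(\emptyset)=\infty$. The
definition can be rewritten as
\[
M<N \quad\text{if and only if}\quad r(M\setminus N)<r(N\setminus M).
\]
Two different sets are \emph{tied} if neither is less than the other, that is, if
$r(M\setminus N)=r(N\setminus M)$.

Different maxsets have no common model. If $R$ is equivalent to a disjunction of
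maxsets (an \emph{or-of-maxsets}), its disjuncts are therefore the maxsets
consistent with it. Following~\cite{lib14}, these are called \emph{selected}, the
others \emph{excluded}, and bases are often replaced by abstract \emph{letters}.
A \emph{family} is a finite collection $H$ of nonempty finite sets of letters,
none contained in another. Ranks on the letters occurring in $H$ \emph{obtain} a
nonempty $S\subseteq H$ if $S$ is the set of minimal elements of $H$. Thus $R$ is
obtainable exactly when it is an or-of-maxsets and its selected maxsets are
obtainable in the family of all maxsets.

\subsection{Properties of maxsets}

The upper bounds rely on a standard reformulation of minimality, in the style of
preferred subtheories~\cite{brewka89}.

\begin{lemma}
\label{test}
An interpretation $I$ satisfies the result of merging with ranks $r$ if and only
if, for every base $K$ falsified by $I$, the following set is inconsistent:
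\[
N_K=\{K\}\cup\{K_j \mid I\models K_j,\ r(K_j)\leq r(K)\}.
\]
\end{lemma}

\begin{proof}
Let $M$ be the set of bases satisfied by $I$. Then $I$ satisfies the result if
and only if $M$ is a minimal maxset. Since proper supersets are less in the
order, this means that no consistent set is less than $M$. Each $N_K$ is less
than $M$, because $N_K\setminus M=\{K\}$ and all elements of $M\setminus N_K$
have rank above $r(K)$. Conversely, let $N<M$ be consistent and let $K$ have
least rank in $N\setminus M$. Then $N_K\subseteq N$, so $N_K$ is consistent.
\end{proof}

Every family is the family of maxsets of some formulae~\cite{lib14}, but the
construction given there enumerates its sets. The lower bounds need a version
for exponentially large families. For a set $V$ of variables, let $V(I)$ be the
set of those that are true in $I$.

\begin{lemma}
\label{realize}
Let $V$ be a nonempty set of variables and $\Gamma$ a set of clauses, possibly
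containing other variables, such that each $v\in V$ is consistent with $\Gamma$
and is not itself a clause of $\Gamma$. Let $H$ be the family of the
inclusion-maximal sets $V(I)$ with $I\models\Gamma$, and let $S\subseteq H$ be
nonempty. Let the models of $R$ be the $I\models\Gamma$ with $V(I)\in S$. Take as
bases either
\begin{enumerate}
\item[(a)] the formulae $v\wedge\bigwedge\Gamma$ for $v\in V$, or
\item[(b)] the clauses of $\Gamma$ and the unit clauses $v\in V$.
\end{enumerate}
In both cases $R$ is a consistent or-of-maxsets, and it is obtainable if and only
if $S$ is obtainable in $H$. In case (a), the family of maxsets is $H$, once each
base is identified with its variable $v$.
\end{lemma}

\begin{proof}
In case (a), a set of bases is consistent if and only if it is contained in
$V(I)$ for some $I\models\Gamma$. The maxsets are then the sets $M\in H$. By
maximality, the models of $M$ are the $I\models\Gamma$ with $V(I)=M$. The claims
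follow.

In case (b), the maxsets containing $\Gamma$ are the sets $\Gamma\cup M$ with
$M\in H$, and they have the same models as in case (a). The selected ones are
those with $M\in S$. Two such maxsets compare as their parts in $V$ do. If some
ranks produce $R$, the selected maxsets are pairwise tied and each excluded one
is greater than a selected one, since the order is finite. The restriction of
the ranks to $V$ therefore obtains $S$.

Conversely, let $r$ obtain $S$. Give rank $1$ to the clauses of $\Gamma$ and rank
$r(v)+1$ to each $v\in V$. Every maxset containing $\Gamma$ is now less than
every maxset not containing it. The minimal maxsets are thus the sets
$\Gamma\cup M$ with $M\in S$.
\end{proof}

\subsection{Properties of obtainability}

The following facts are used throughout the rest of the article.

\begin{lemma}
\label{criterion}
Let $H$ be a family, $S\subseteq H$ nonempty, and $r$ ranks of least value $1$.
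\begin{enumerate}
\item The ranks obtain $S$ if and only if the sets of $S$ are pairwise tied and
for every $N\in H\setminus S$ there is $M\in S$ with $M<N$.
\item If $M<N$, all letters of rank $1$ in $N$ are also in $M$.
\item Every minimal set contains a letter of rank $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first item describes the minimal elements of any finite strict partial order.
The second follows from $r(N\setminus M)>r(M\setminus N)\geq1$. For the third,
which is also in~\cite{lib14}, a set with a letter of rank $1$ is less than every
set with none.
\end{proof}

A family is \emph{$\alpha$-acyclic} if its sets can be listed as $M_1,\ldots,M_n$
so that, for every $j>1$, the set $M_j\cap(M_1\cup\cdots\cup M_{j-1})$ is
contained in some $M_h$ with $h<j$~\cite{bfmy83}. All Berge-acyclic families are
$\alpha$-acyclic~\cite{fagin83}. The converse is false: Berge-acyclicity forbids
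two sets to share two letters, while for instance
$\{1,2,3\},\{2,3,4\},\{3,4,5\},\ldots$ is $\alpha$-acyclic. The next theorem thus
strengthens the one on Berge-acyclic maxsets in~\cite{lib14}.

\begin{theorem}
\label{acyclic}
Every nonempty subset $S$ of an $\alpha$-acyclic family is obtainable.
\end{theorem}

\begin{proof}
The proof is by induction on the length of the list $M_1,\ldots,M_n$. If
$S=\{M_n\}$, which covers $n=1$, give rank $1$ to the letters of $M_n$ and rank
$2$ to the others. Then $M_n$ is less than all other sets.

Otherwise, $S'=S\setminus\{M_n\}$ is nonempty. By induction, some ranks $r$ on
$U=M_1\cup\cdots\cup M_{n-1}$ obtain it in $\{M_1,\ldots,M_{n-1}\}$. Let
$B=M_n\cap U$, and let $h<n$ be such that $B\subseteq M_h$. Since neither of
$M_n$ and $M_h$ contains the other, $M_n\setminus U$ is nonempty and
$B\subsetneq M_h$. Hence $M_h<B$. Some $Q\in S'$ is equal to or less than $M_h$,
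and so $Q<B$. Let $\rho=r(Q\setminus B)$. The sets $Q$ and $B$ agree on the
classes before $\rho$, and in class $\rho$ the part of $Q$ strictly contains that
of $B$.

It remains to rank the letters of $M_n\setminus U$, which affects no comparison
between earlier sets. If $M_n\notin S$, give them rank $\rho+1$. Then $Q<M_n$,
and Lemma~\ref{criterion} applies.

If $M_n\in S$, give them rank $\rho$. By Lemma~\ref{criterion}, it is enough to
show that $M_n$ is tied with every $M\in S'$. Note that $M_n$ agrees with $Q$
before class $\rho$. If $M$ differs from $Q$ before class $\rho$, it compares
with $M_n$ as it does with $Q$, and is therefore tied with it. Otherwise, $M$,
$Q$ and $M_n$ agree before class $\rho$. In that class $M_n$ has a letter outside
$U$, hence outside $M$. Also $M$ has a letter of that class outside $M_n$: if
not, its part would be contained in that of $B$, giving $Q<M$. So $M$ and $M_n$
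are tied.
\end{proof}

\subsection{Binary maxsets}

The low complexity of the binary case has a simple explanation: in this case,
priorities and weights produce the same formulae.

\begin{theorem}
\label{binary}
If all maxsets have at most two elements, $R$ is obtainable by priority base
merging if and only if it is obtainable by a weighted sum of drastic distances.
\end{theorem}

\begin{proof}
With the drastic distance, merging yields the disjunction of the maxsets of
greatest total weight. Both semantics therefore require $R$ to be an
or-of-maxsets. Assuming it is, both kinds of obtainability are shown equivalent
to the following condition, where $u(M)$ is the sum of $u$ over $M$.
\begin{quote}
$(*)$ There are integers $u(a)$, of any sign, such that $u(M)=0$ for the selected
maxsets and $u(M)<0$ for the excluded ones.
\end{quote}
Each letter either forms a singleton maxset or occurs only in pairs. Let
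$\epsilon(a)=2$ in the first case and $\epsilon(a)=1$ in the second, so that
$\epsilon$ sums to $2$ on every maxset. If the weights $w$ produce $R$ and $c$ is
the greatest weight of a maxset, $u=2w-c\epsilon$ satisfies $(*)$. If $u$
satisfies $(*)$, the weights $u+C\epsilon$ produce $R$ for a large integer $C$.

Now consider ranks of least value $1$. For a letter $a$ of rank $1$, let $\nu(a)$
be the least rank of a letter paired with it, or $1$ if $\{a\}$ is a maxset. By
Lemma~\ref{criterion}, the minimal maxsets are the singletons of rank $1$ and the
pairs $\{a,b\}$ with $r(a)=1$ and $r(b)=\nu(a)$.

If $r$ produces $R$, let $u(a)=\nu(a)-1$ when $r(a)=1$, and $u(a)=1-r(a)$
otherwise. A maxset with all letters of rank $1$ has sum $0$, and one with no
such letter has a negative sum. A pair with $r(a)=1<r(b)$ has sum
$\nu(a)-r(b)\leq0$, with equality exactly when it is minimal. This proves $(*)$.

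Conversely, let $u$ satisfy $(*)$. Lowering $u$ on the letters that are in no
selected maxset preserves $(*)$, so assume it negative on them. Let
$r(a)=1+\max(0,-u(a))$. The letters of rank $1$ are those with $u(a)\geq0$, and
every selected maxset has one. A maxset with no such letter is both excluded and
non-minimal. A singleton of rank $1$ is both selected and minimal. For a pair
$\{a,b\}$ with $u(a)\geq0$, condition $(*)$ gives $r(b)=1-u(b)\geq1+u(a)$, with
equality exactly when the pair is selected. Since $a$ is in some selected pair,
$\nu(a)=1+u(a)$. The pair is thus minimal exactly when it is selected.
\end{proof}

The \conp\ bound of~\cite{lib14} for binary maxsets is now a case of
Corollary~\ref{complete}. Its alternating cycles are trades: starting from an
excluded edge, place a model of each edge alternately in $B$ and in $A$.

A single maxset of three elements changes the picture.

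\begin{example}
\label{ternary}
Select the five pairs $\{a,b\}$, $\{b,c\}$, $\{a,c\}$, $\{a,p\}$, $\{a,q\}$, and
add the maxset $\{p,q,e\}$.

If $\{p,q,e\}$ is selected too, a single priority class gives the result. No
weights do so with the drastic distance: the pairs force $a,b,c,p,q$ to have
equal weight, which makes the triple heavier than the pairs.

If $\{p,q,e\}$ is excluded, no priority ordering works. The ties between the
pairs force $a,b,c,p,q$ to have the same rank, which is $1$ by
Lemma~\ref{criterion}. A set less than $\{p,q,e\}$ would have to contain $p$ and
$q$, and there is none. However, after adding a further selected maxset
$\{p,q,t\}$, the selection is obtained by giving rank $2$ to $e$ and rank $1$ to
all other letters.
\end{example}

An unobtainable configuration of selected and excluded maxsets can thus be part
of an obtainable one. Once triples are allowed, unobtainability cannot be
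characterized by the presence of a subfamily from some list, whether of cycles or
of anything else.

\subsection{Complexity}

All lower bounds come from one construction. Some small selected sets, the
\emph{frame}, force the ordering to encode a truth assignment. The other sets,
the \emph{core}, test this assignment.

Let $X$ be a nonempty set of variables. Four disjoint sets of letters are used:
\begin{itemize}
\item the \emph{choice letters} $L=\{a_l \mid l \text{ is a literal over } X\}$;
\item a set $W$ of \emph{guarded letters};
\item a set $T$ of \emph{tags};
\item the \emph{frame letters} $c_0,\ldots,c_4$, $g_x$ for $x\in X$, and $g_b$
for $b\in W$.
\end{itemize}
The frame consists of the following sets, with the indices of $c$ taken modulo
five:
\[
\begin{array}{ll}
\{c_j,c_{j+1}\} & \text{for } 0\leq j\leq4,\\[2pt]
\{g_x,c_0\},\ \{g_x,a_x,a_{\neg x}\} & \text{for } x\in X,\\[2pt]
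\{g_b,c_0\},\ \{g_b,b\} & \text{for } b\in W.
\end{array}
\]

\begin{definition}
\label{framed}
A \emph{framed family} consists of the frame and of two collections $S_0$ and
$E_0$ of \emph{core sets} such that:
\begin{enumerate}
\item each core set has at least three letters, and none is contained in another;
\item the sets of $E_0$ are subsets of $L\cup W$;
\item the sets of $S_0$ are subsets of $L\cup W\cup T$, each contains a tag, and
every tag is in one of them;
\item $M\setminus L\not\subseteq M'\setminus L$ for all different $M,M'\in S_0$.
\end{enumerate}
The sets of the frame and of $S_0$ are selected, those of $E_0$ are excluded.
\end{definition}

This is indeed a family. No frame set contains another; each has a frame letter,
which no core set has; and each has at most two other letters.

An assignment $\alpha$ over $X$ is identified with the set of literals it makes
true. For a set $N$ of letters, let $N^\alpha=N\setminus\{a_l\mid
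l\notin\alpha\}$.

\begin{lemma}
\label{frame}
The selected sets of a framed family are obtainable if and only if there is an
assignment $\alpha$ over $X$ such that, for every $N\in E_0$, the set $N^\alpha$
is contained in a selected set. In this case, two priority classes suffice.
\end{lemma}

\begin{proof}
Let $r$ obtain the selected sets, with least rank $1$. These sets are pairwise
tied. The tie between $\{c_{j-1},c_j\}$ and $\{c_j,c_{j+1}\}$ gives
$r(c_{j-1})=r(c_{j+1})$. As five is odd, all $c_j$ have the same rank, which is
$1$ because $\{c_0,c_1\}$ is minimal. The tie between the two sets containing
$g_b$ gives $r(b)=1$ for each $b\in W$. The tie between the two containing $g_x$
gives $\min(r(a_x),r(a_{\neg x}))=1$. There is therefore an assignment $\alpha$
with $r(a_l)=1$ for all $l\in\alpha$.

Let $N\in E_0$. All letters of $N^\alpha$ have rank $1$. By
Lemma~\ref{criterion}, some selected set is less than $N$, and this set contains
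$N^\alpha$.

Conversely, given $\alpha$, assign rank $2$ to the letters $a_l$ with
$l\notin\alpha$ and rank $1$ to all others. The part of a set $M$ in the first
class is then $M^\alpha$. For the frame sets, these parts are distinct pairs,
each with a frame letter and no tag. For the sets of $S_0$, they have a tag and
no frame letter, and none is contained in another by the last condition of
Definition~\ref{framed}. All selected sets are therefore pairwise tied.

If $N\in E_0$, then $N^\alpha\subseteq M^\alpha$ for some selected $M$. The
containment is strict, because $M^\alpha$ has a frame letter or a tag and $N$ has
neither. Hence $M<N$, and Lemma~\ref{criterion} shows that the ranks obtain the
selected sets.
\end{proof}

The condition of the lemma quantifies existentially over assignments, universally
over excluded sets, and existentially over selected sets. The next theorem
matches these with the three quantifiers of a \Sig{3} formula.

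\begin{theorem}
\label{main}
Obtainability by priority base merging is \Sig{3}-complete. Hardness holds even
if $R$ is a consistent or-of-maxsets and every base is a clause of at most three
literals. For unrestricted bases and every fixed $k\geq2$, obtainability by an
ordering with at most $k$ classes is also \Sig{3}-complete.
\end{theorem}

\begin{proof}
Membership was shown in~\cite{lib14}, and follows from Lemma~\ref{test} with or
without a bound on the classes: guess the ranks, and check for all $I$ that
$I\models R$ is equivalent to the condition of that lemma, which an \np\ oracle
decides.

Hardness is by reduction from $\exists X\forall Y\exists Z.F$, with $X$ nonempty.
Replacing $F$ by $F\vee y_0$, where $y_0$ is a new variable added to $Y$, does not
change validity. It can thus be assumed that $Y$ is nonempty and that every
assignment over $X$ extends to a model of $F$.

Take a guarded letter $b_l$ for each literal over $Y$ and a tag $t_l$ for each
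literal over $X$. For assignments $\alpha$ over $X$ and $\beta$ over $Y$, write
$a(\alpha)=\{a_l\mid l\in\alpha\}$, and define $t(\alpha)$ and $b(\beta)$ in the
same way. Let
\[
N_\beta=L\cup b(\beta),
\qquad
M_{\alpha,\beta}=a(\alpha)\cup t(\alpha)\cup b(\beta).
\]
The collection $E_0$ contains all sets $N_\beta$. The collection $S_0$ contains
the sets $M_{\alpha,\beta}$ such that $\alpha\cup\beta$ extends to a model of
$F$.

This gives a framed family. All core sets have at least three letters. Different
sets of the same kind have equal size, so neither contains the other. A set
$M_{\alpha,\beta}$ has a tag and only half of $L$, so it is incomparable with
every $N_{\beta'}$. The sets $t(\alpha)\cup b(\beta)$ are distinct and of equal
size. Every tag occurs in $S_0$ by the assumption on $F$.

The set $N_\beta^\alpha=a(\alpha)\cup b(\beta)$ meets both $L$ and $W$, and is
therefore in no frame set. It is contained in $M_{\alpha',\beta'}$ if and only if
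$\alpha'=\alpha$ and $\beta'=\beta$. By Lemma~\ref{frame}, the selected sets are
obtainable if and only if there is $\alpha$ such that $M_{\alpha,\beta}\in S_0$
for every $\beta$. This is the validity of $\exists X\forall Y\exists Z.F$.

It remains to express the family by formulae. Regard the set $V$ of all letters
as a set of variables. Build a circuit with inputs $V\cup Z$ that accepts when
the true letters form a frame set, or a set $N_\beta$, or a set
$M_{\alpha,\beta}$ such that $F$ holds under $\alpha$, $\beta$ and the values of
$Z$. This takes polynomial time, since $\alpha$ and $\beta$ are read off the
letters. With a new variable for each gate, the circuit becomes a set $\Gamma$ of
clauses of at most three literals, whose models are the accepted inputs extended
with the values of the gates. The sets $V(I)$ with $I\models\Gamma$ are exactly
those of the framed family. Let
\begin{equation}
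\label{target}
R=\bigwedge\Gamma\ \wedge\
\bigvee\{v\in V\mid v\text{ is a frame letter or a tag}\}.
\end{equation}
Its models are the $I\models\Gamma$ such that $V(I)$ is selected.
Lemma~\ref{realize}(b) proves hardness for clauses. With the bases of
Lemma~\ref{realize}(a), the maxsets are the framed family itself, so $R$ is
either obtainable with two classes or not obtainable at all. This proves the last
claim.
\end{proof}

\subsection{Horn and Krom bases}

When consistency of sets of bases is tractable, the problem descends by exactly
one level. No restriction is placed on $R$.

\begin{theorem}
\label{horn}
Obtainability by priority base merging is \Sig{2}-complete if all bases are Horn,
or if all are Krom. Hardness holds when the bases are conjunctions of literals,
and also when they are Horn clauses of at most two literals.
\end{theorem}

\begin{proof}
The condition of Lemma~\ref{test} is now polynomial, which gives membership.

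For hardness, consider $\exists X\forall Y.\,Q_1\vee\cdots\vee Q_n$, where $Y$ is
nonempty and each $Q_j$ is a consistent conjunction of literals. By conjoining a
new existential variable to all of them, each $Q_j$ can be assumed to contain a
literal over $X$. Take the guarded letters $b_l$ of the previous proof, and the
tags $t_1,\ldots,t_n$. Writing $\bar l$ for the complement of $l$, define a graph
on the set $V$ of all letters, with the following edges:
\begin{itemize}
\item between any two letters of the same frame set;
\item between any two letters of $L\cup W$, except the pairs $b_y,b_{\neg y}$;
\item between $t_j$ and each letter $a_l$ or $b_l$ such that $\bar l$ is not in
$Q_j$.
\end{itemize}

The neighbors of a frame letter are pairwise nonadjacent, except for the
neighbors $a_x,a_{\neg x}$ of $g_x$. The maximal cliques with a frame letter are
therefore the frame sets. Every clique without frame letters has at most one
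tag, and is contained in one of the cliques
\[
N_\beta=L\cup b(\beta),
\qquad
M_{j,\beta}=\{t_j\}\cup\{a_l\in L\mid \bar l\text{ is not in }Q_j\}\cup b(\beta).
\]
Here $\beta$ is any assignment over $Y$ for $N_\beta$, and one satisfying the
literals of $Q_j$ over $Y$ for $M_{j,\beta}$. These sets have at least three
letters. None contains another, since $M_{j,\beta}$ has a tag and misses a letter
of $L$. Hence the maximal cliques form a framed family, with the sets $N_\beta$
as $E_0$ and the sets $M_{j,\beta}$ as $S_0$.

The set $N_\beta^\alpha=a(\alpha)\cup b(\beta)$ is in no frame set. It is in a
set of $S_0$ with tag $t_j$ if and only if $\alpha\cup\beta$ satisfies $Q_j$. By
Lemma~\ref{frame}, the selected sets are obtainable if and only if the quantified
formula is valid.

Let $U_v$ be the set of the letters different from $v$ and not adjacent to it.
Let $\Gamma$ contain the clauses $\neg v\vee\neg u$ with $u\in U_v$; its models
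correspond to the cliques. Let $R$ be the formula (\ref{target}) conjoined with
the clauses $v\vee\bigvee U_v$ for $v\in V$, which express maximality. Its models
correspond to the selected maximal cliques, so Lemma~\ref{realize}(b) proves
hardness for Horn clauses of at most two literals.

For conjunctions of literals, use the same $R$ and the bases
$v\wedge\bigwedge_{u\in U_v}\neg u$. A set of them is consistent if and only if
its letters form a clique. The only model of a maximal clique makes exactly its
letters true. The maxsets and the selected maxsets are again those of the framed
family.
\end{proof}

\subsection{Maxsets of bounded size}

If their size is bounded, the maxsets are polynomially many. Finding the ordering
is hard even when they have already been computed.

\begin{theorem}
\label{explicit}
Deciding whether $S$ is obtainable in a family $H$, both given as lists of sets,
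is \np-complete, even if all sets have at most three letters. It is polynomial if
they have at most two.
\end{theorem}

\begin{proof}
Ranks can be guessed and checked in polynomial time. For sets of at most two
letters, condition $(*)$ in the proof of Theorem~\ref{binary} is decided by
linear programming.

For hardness, take a set of clauses over $X$, each of three literals on distinct
variables. Let $W=\emptyset$, and take a tag $t_{C,l}$ for each clause $C$ and
each $l\in C$. The collections $E_0$ and $S_0$ consist respectively of the sets
\[
N_C=\{a_{\bar l}\mid l\in C\},
\qquad
M_{C,l}=(N_C\setminus\{a_{\bar l}\})\cup\{t_{C,l}\}.
\]
These are distinct triples, and each set of $S_0$ has its own tag, so the family
is framed. If $\alpha$ makes some $l\in C$ true, then $N_C^\alpha\subseteq
M_{C,l}$. If it falsifies $C$, then $N_C^\alpha=N_C$, which is in no other set of
the family. By Lemma~\ref{frame}, obtainability is equivalent to the
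satisfiability of the clauses.
\end{proof}

When the input consists of formulae, the effect seen in Example~\ref{ternary}
raises the complexity further: the existence of one maxset may prevent
obtainability, and the existence of another restore it.

\begin{theorem}
\label{bounded}
For every fixed $k\geq3$, obtainability by priority base merging from bases whose
maxsets have at most $k$ elements is \Th-complete.
\end{theorem}

\begin{proof}
A first round of \np\ queries asks, for each set of at most $k$ bases, whether it
is consistent and whether it is consistent with $R$. The answers give the family
$H$ of maxsets and the collection $S$ of those consistent with $R$. If $S$ is
empty, $R$ is unobtainable. Otherwise, a second round determines whether
$R\equiv\bigvee S$ and, by Theorem~\ref{explicit}, whether $S$ is obtainable in
$H$. This proves membership.

Hardness uses a criterion of Wagner~\cite{wagner87}. Consider the sequences of
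formulae $F_1,\ldots,F_{2n}$ in which the satisfiable formulae precede the
unsatisfiable ones. A problem is \Th-hard if such sequences can be mapped in
polynomial time to instances that are positive exactly when the number of
satisfiable formulae is odd. Since \Th\ is closed under complement, ``even'' works
as well. The number is even if and only if, for every $j$, the satisfiability of
$F_{2j-1}$ implies that of $F_{2j}$.

Let $F_0$ be a tautology, $X=\{x\}$, $W=\{b_j,b'_j\mid0\leq j\leq n\}$ and
$T=\{t\}$. A framed family is defined by
\begin{align*}
E_0&=\{\{b_j,b'_j,a_x\}\mid 1\leq j\leq n,\ F_{2j-1}\text{ is satisfiable}\},\\
S_0&=\{\{b_j,b'_j,t\}\mid 0\leq j\leq n,\ F_{2j}\text{ is satisfiable}\}.
\end{align*}
For every $\alpha$, the set $\{b_j,b'_j,a_x\}^\alpha$ contains $b_j$ and $b'_j$,
and for $\alpha=\{\neg x\}$ it contains nothing else. The only selected set that
may contain both letters is $\{b_j,b'_j,t\}$. By Lemma~\ref{frame}, the selected
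sets are obtainable if and only if the number of satisfiable formulae among
$F_1,\ldots,F_{2n}$ is even.

Build a circuit whose inputs are the letters and the variables of the formulae.
It accepts if the true letters form a frame set, or form one of the triples above
and the corresponding formula is true. Derive $\Gamma$ and $R$ from it as in the
proof of Theorem~\ref{main}. The bases of Lemma~\ref{realize}(a) have the framed
family as their maxsets, all of size at most three.
\end{proof}

\begin{corollary}
Unless $\np=\conp$, obtainability by priority base merging is not in \conp, even
if all maxsets have at most three elements.
\end{corollary}

\section{Conclusions}
\label{conclusions}

The two semantics respond differently when the restrictions of~\cite{lib14} are
removed. The real weights that agree with an example form a convex set. When
there are none, at most $m+1$ interpretations show it, and with the drastic and
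Hamming distances many sources are no harder than two. Priorities produce the
same formulae as drastic weights as long as maxsets have at most two elements.
With three elements, an example can force the ordering to make a choice for each
of many variables. Obtainability becomes \Th-complete for every fixed bound of
three or more, and \Sig{3}-complete with no bound. In the worst case, guessing the
ordering and verifying it is thus optimal in terms of the polynomial hierarchy.

Some questions remain. Theorem~\ref{horn} restricts the bases but not the
expected result, and the complexity for priorities when $R$ is also Horn or Krom
is not determined here. Theorem~\ref{acyclic} gives a sufficient condition for
all selections of maxsets to be obtainable; an exact description of the families
with this property is still missing.

\end{document}
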